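# The Price of Color Equivariance in Neural Graph Coloring

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph coloring asks for an assignment of $k$ colors to the nodes of a graph in which neighbors differ. The names of the colors carry no meaning, so recent neural solvers such as SCONE make every layer *color-equivariant*. This helps learning, and it was thought to preserve the expressivity of ordinary message passing, which is that of the 1-WL test. In this paper, we ask which messages an equivariant solver must send for this to hold. The answer is exact: they must contain *every* irreducible representation of $S_k$. The least possible message dimension is thus the number of involutions in $S_k$, roughly $\sqrt{k!}$, whereas one scalar suffices without equivariance. If one representation is missing, greedy decoding fails on a connected graph that 1-WL identifies, at every depth and width. In particular, the theorem that SCONE solves all cover-amenable families is false for every $k\ge3$. Search is an expensive substitute: beam width $B$ and message dimension $D$ must satisfy $BD^2\ge k!/2^{O(k)}$, which is tight on our instances.

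## 1 Introduction

Graph coloring is a basic model of resource allocation under conflicts. Often, as in Sudoku, some nodes are colored in advance and the task is to complete the coloring. A neural solver can do this sequentially: a graph neural network (GNN) scores the colors at the uncolored nodes, a decoder colors one node, and the process repeats.

Renaming the colors maps solutions to solutions. Pellizzoni & Weber (2026) build this symmetry into their model SCONE, in which each node holds one embedding per color and all layers commute with permutations of these slots. They report large gains in sample efficiency. They also state that no expressivity is lost. Their Lemma 4 says that SCONE realizes every color-equivariant function of the 1-WL label on graphs of bounded size. Their Theorem 3 deduces that it completes every extendable coloring on a *cover-amenable* family, where 1-WL labels determine the instance.

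However, an equivariant function need not be computable through equivariant messages of a prescribed kind. This raises a question: *which messages must a color-equivariant network send in order to color everything that an ordinary GNN can?*

**Related Work** Ordinary GNNs match 1-WL (Xu et al., 2019; Morris et al., 2019), even with scalar features (Amir et al., 2023; Bravo et al., 2024). Peltonen & Wattenhofer (2026) prove limits for sequential neural SAT solvers using instances that defeat the WL test itself. Our instances are all solved by 1-WL, so the obstruction is color equivariance alone.

The closest results concern the hidden representations of equivariant networks. Regular representations give universality (Ravanbakhsh, 2020), smaller permutation representations form a hierarchy of separation power (Pacini et al., 2025), and networks invariant to the alternating group need tensors of linear order (Maron et al., 2019). Geometric GNNs of low degree lose the orientation of symmetric inputs (Joshi et al., 2023; Cen et al., 2024). These works study approximation or separation. A coloring solver needs less, since it has to find only one solution and its own moves can break symmetries. We show that it nevertheless needs every irreducible representation. Appendix B discusses further work.

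**Contributions** We characterize the message spaces for which color equivariance loses nothing (Theorem 1). This refutes Lemma 4 and Theorem 3 of Pellizzoni & Weber for every $k\ge3$. We then show that learning the node order saves at most one message dimension for $k\ge5$ (Theorem 2), and we prove a trade-off between message dimension and beam width (Theorem 3). Finally, we note that a standard canonicalization restores full expressivity (Proposition 1). All proofs are in Appendix C.

## 2 Preliminaries

**Graph coloring** Let $[k]=\{1,\dots,k\}$. An *instance* $(G,c)$ is a graph with a partial coloring $c:V_G\to[k]\cup\{\varepsilon\}$, where $\varepsilon$ means uncolored. A *solution* is a proper $k$-coloring that extends $c$, and the instance is *extendable* if it has one. A *move* colors one uncolored node. It is *fatal* if the result is not extendable. The *saturation* of a node is the number of distinct colors on its neighbors.

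**Decoding** A predictor gives each node $u$ a score vector $p_u\in\mathbb R^k$. We use the *greedy decoder* of SCONE. Among the uncolored nodes of maximum saturation, it picks one of highest confidence (largest softmax probability) and gives it a top-scoring color. A predictor *solves* an instance if the decoder returns a solution however ties are broken. The decoder may also color nodes of saturation $k-1$ without calling the predictor. Our results hold with or without these forced assignments.

**The 1-WL test** The 1-WL labels are $\mathrm{WL}^0(u)=c(u)$ and
$$\mathrm{WL}^{\ell}(u)=\big(\mathrm{WL}^{\ell-1}(u),\ \{\!\{\mathrm{WL}^{\ell-1}(v):v\in\mathcal N(u)\}\!\}\big).$$
The group $S_k$ acts on labels by renaming colors. A *1-WL rule* is a predictor $p_u=\psi(\mathrm{WL}^L(u))$ with $\psi$ equivariant under $S_k$.

An uncolored graph is *amenable* if its multisets of labels distinguish it from all non-isomorphic graphs (Arvind et al., 2017). Following Pellizzoni & Weber, a family is *cover-amenable* if its connected components are amenable and non-isomorphic components have non-isomorphic universal covers. A single connected amenable graph is such a family.

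**Groups and representations** Representations are real and finite-dimensional, and we use standard facts about them (Sagan, 2001). The irreducible representations of $S_m$ are indexed by the partitions of $m$, and their characters are integers. By the branching rule, the restriction of $\lambda$ to $S_p$ has as constituents the partitions of $p$ whose diagrams lie inside $\lambda$. A representation is *faithful* if only the identity acts trivially. For $m\le k$, we regard $S_m$ as the subgroup of $S_k$ that fixes all colors above $m$.

The dimensions of the irreducible representations of $S_k$ sum to the number of involutions $I_k=|\{\tau\in S_k:\tau^2=\mathrm{id}\}|$. It satisfies $\sqrt{k!}\le I_k\le 2^{O(\sqrt k)}\sqrt{k!}$.

## 3 Color Symmetries and Message Passing

### 3.1 Color-equivariant networks

A *color-equivariant network* computes $h^0_u=\mathrm{init}(c(u))$ and
$$h^\ell_u=\mathrm{upd}_\ell\Big(h^{\ell-1}_u,\sum_{v\in\mathcal N(u)}\mathrm{msg}_\ell(h^{\ell-1}_u,h^{\ell-1}_v)\Big),\qquad p_u=\mathrm{out}(h^L_u).\tag{1}$$
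The states lie in arbitrary sets on which $S_k$ acts, and the messages of layer $\ell$ lie in a representation $W_\ell$. All maps are equivariant and otherwise unrestricted.

We call this a *$W$-network* if each $W_\ell$ is a direct sum of copies of $W$. Depth and the number of copies are unbounded. We always assume that $W$ contains the trivial representation, so that nodes can send invariant scalars.

SCONE is an $\mathbb R^k$-network, since its messages are $k\times d$ matrices whose rows are permuted by $S_k$. Normalizing by the degree needs only one constant channel. Slot-wise maxima are covered too: finitely many slot vectors occur on a fixed graph, and the sum of their one-hot codes determines the maximum.

### 3.2 What a sum cannot see

Let $k=3$, and consider an uncolored center with six uncolored neighbors. A neighbor has *type* $(i,j)$ if it carries one leaf of color $i$ and two leaves of color $j\neq i$. In a first tree, each of the six types occurs once. In a second tree, the types $(1,2)$, $(2,3)$ and $(3,1)$ occur twice each.

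The two centers have different 1-WL labels, even up to renaming colors. Yet SCONE gives them the same state. By induction over the layers, the center has three equal rows, and the states of its neighbors are row permutations of one matrix. In both trees, each slot of the center then receives each row of this matrix twice. This already contradicts Lemma 4 of Pellizzoni & Weber, whose proof assumes that equivariant slot embeddings can be chosen with injective sums.

The two lists of multiplicities differ by the sign character of $S_3$, and any character can play this role. Let $\lambda$ be a nontrivial irreducible representation of $S_m$ with character $\chi$. For $\pi\in S_m$, define the *profile*
$$f_\pi(\sigma)=\chi(\mathrm{id})-\chi(\pi^{-1}\sigma),\qquad\sigma\in S_m.$$
We compare it with the *flat profile*, which is constantly $\chi(\mathrm{id})$.

**Lemma 1.** *The values of $f_\pi$ are nonnegative integers with sum $m!\,\chi(\mathrm{id})$, and $f_\pi(\sigma)=0$ if and only if $\pi^{-1}\sigma\in\ker\lambda$. Moreover, let $H\le S_m$, and suppose that the restrictions of $\lambda$ and $W$ to $H$ share no irreducible constituent. If $\phi:S_m\to W$ satisfies $\phi(\tau\sigma)=\tau\cdot\phi(\sigma)$ for all $\tau\in H$, then*
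$$\sum_\sigma f_\pi(\sigma)\,\phi(\sigma)=\chi(\mathrm{id})\sum_\sigma\phi(\sigma).$$

To obtain a coloring problem, we attach to a clique $f_\pi(\sigma)$ small trees that each forbid the coloring $\sigma$ of the clique. For faithful $\lambda$, the only coloring left is $\pi$. A network whose messages miss $\lambda$ sees the flat profile instead, and learns nothing about $\pi$.

## 4 The Price of Equivariance

### 4.1 Every irreducible representation is needed

Confusing two states does not imply failure, because the solver could first make a harmless move that breaks the symmetry. Our main result shows that it cannot always do so.

**Theorem 1.** *Let $k\ge3$. The following are equivalent.*

1. *$W$ contains every irreducible representation of $S_k$.*
2. *For every $n$, every 1-WL rule is realized by a $W$-network on all instances with at most $n$ nodes.*
3. *For every cover-amenable family of bounded size, some $W$-network solves all extendable instances on it.*
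4. *Suppose that decoding starts from the empty coloring at a node of maximum degree. Then every connected graph that is solved by a 1-WL rule is solved by a $W$-network.*

*If (1) holds, states and messages in a single copy of $W$ suffice. If (1) fails, there is a connected amenable graph with $2k$ extendable precolorings such that every $W$-network makes a fatal first move on one of them, whichever fixed orders of the nodes and colors break ties.*

The starting rule in (4) is that of the first replica in SCONE's decoder. It shows that the loss is not confined to precolored inputs.

**Corollary 1.** *The least dimension of a space $W$ with these properties is $I_k$. The tensor space $(\mathbb R^k)^{\otimes r}$ has them if and only if $r\ge k-1$. In particular, for every $k\ge3$ there is a connected amenable graph on which no parameter setting of SCONE solves all extendable instances.*

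With three colors, one extra sign channel is enough, as $I_3=4$. With nine colors, the least dimension is $I_9=2620$.

### 4.2 Learning the node order

The lower bound above uses the saturation rule. We now let the network output an invariant *priority* for each node. The decoder picks an uncolored node of highest priority and gives it a top-scoring color.

**Theorem 2.** *Let $k\ge3$, and suppose that $W$ misses a faithful irreducible representation of $S_k$. There is a connected amenable graph on which every $W$-network with priorities makes a fatal first move on some extendable instance, whichever fixed orders break ties.*

This applies to SCONE for all $k\ge4$, since $\mathbb R^k$ misses the faithful representation $(2,1^{k-2})$. For $k\ge5$, only the trivial and sign representations are unfaithful, so dimension $I_k-1$ is still necessary.

### 4.3 Beam search

A *beam search of width $B$* holds at most $B$ partial colorings. At each step it replaces them by at most $B$ of their extensions by one move at a node of maximum saturation. Its choices may depend in any way on the graph, its previous moves, random bits, and the identities and scores of the maximum-saturation nodes seen so far. It *succeeds* if its final beam contains a solution. This covers ranking by cumulative log-probability, as well as $B$ independently sampled runs.

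**Theorem 3.** *Let $k\ge7$. There are two connected amenable graphs, each with $(k-2)!$ extendable precolorings, such that the following holds for beam search of width $B$ on a uniformly random one of these precolorings.*

1. *On the first graph, consider any color-equivariant network in which every irreducible constituent of every $W_\ell$ has dimension at most $D$. The search succeeds with probability at most*
$$2^{O(k)}\,\frac{BD^2}{k!}.$$
*Conversely, for each $0\le t\le k-2$, probability one is attained with $B\le k!/(k-t)!$ and $D^2\le4^k(k-t)!$.*
2. *On the second graph, with any $(\mathbb R^k)^{\otimes r}$-network, the search succeeds with probability at most $B\,(r+2)!/(k-2)!$.*

An ordinary GNN solves all these instances with $B=1$. SCONE needs $B\ge(k-2)!/6$, so its beam must grow to the number of color permutations, up to a factor $O(k^2)$. For $k=9$ the bound is $840$, which exceeds the maximum width of $512$ in the experiments of Pellizzoni & Weber.

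### 4.4 Restoring expressivity

The lower bounds assume that every layer respects both node and color symmetry. They can be avoided by canonicalization (Kaba et al., 2023), in the form known in constraint programming as value precedence (Law & Lee, 2004). Scan the nodes in input order, and let the *rank* of a color be its position in the order of first appearance, or $0$ if it is unused.

**Proposition 1.** *Give every node the vector of ranks as an additional input. Then, on instances of bounded size, every 1-WL rule is realized by a color-equivariant network with scalar invariant messages. Such networks therefore have properties (2)–(4) of Theorem 1.*

This adds one feature per slot and keeps color equivariance exact. The hidden states now depend on the numbering of the nodes.

## 5 Conclusions

A sequential color-equivariant solver keeps the power of ordinary message passing exactly when its messages contain every irreducible representation of $S_k$. Learning the node order barely lowers this cost, and beam search replaces it by a factorial one. A canonical order on the used colors removes it. It would be interesting to test whether this feature helps in practice, and to determine the corresponding cost for other problems with interchangeable values.

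# Appendix

## A Limitations and Future Work

Our results concern the worst case, and we report no experiments. They do not affect the empirical findings of Pellizzoni & Weber or their other theorems. The upper bounds are non-uniform and do not bound the size of the update maps. The graphs in Theorem 3 have $k^{\Theta(k)}$ nodes, so the required beam is large in terms of $k$ but not in terms of the graph size.

The lower bounds do not cover attention between non-adjacent nodes, or ensembles whose starting nodes override the saturation rule. We leave open whether a learned node order also needs the nontrivial unfaithful representations. We also leave open whether SCONE colors every $k$-colorable amenable graph from the *empty* coloring, as we do not claim that the graph used for part (4) of Theorem 1 is amenable.

## B Additional related work

**Interchangeable labels.** Equivariance to output labels is also used for coloring by Li et al. (2022), for node classification by Finkelshtein et al. (2025), and for reasoning tasks by Freinschlag et al. (2026).

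**The cost of symmetry.** Symmetric circuits can be exponentially large (Dawar & Wilsenach, 2020). On the other hand, Bhattacharyya (2026) shows that imposing *node* symmetry on a network for a 1-WL-invariant function costs few extra parameters. Our results concern adding *color* symmetry to a message-passing network.

**Fourier analysis on $S_k$.** It is classical that low-order marginals of a function on $S_k$ determine only some of its Fourier components (Diaconis, 1988). Lemma 1 applies this principle to a function whose zero set encodes the solution.

## C Proofs

### C.1 Section 3

**Proof of Lemma 1.** The character is integer-valued. It satisfies $\chi(\sigma)\le\chi(\mathrm{id})$, with equality exactly on $\ker\lambda$. It sums to zero because $\lambda$ is nontrivial. This proves the first claim.

For the second, split $\sum_\sigma\chi(\pi^{-1}\sigma)\phi(\sigma)$ over the cosets $H\sigma$. Writing $\rho$ for the action on $W$, each coset contributes
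$$\Big(\sum_{\tau\in H}\chi(\pi^{-1}\tau\sigma)\,\rho(\tau)\Big)\phi(\sigma).$$
The function $\tau\mapsto\chi(\pi^{-1}\tau\sigma)$ is a linear combination of matrix entries of $\lambda|_H$. By Schur orthogonality, it is orthogonal to every matrix entry of $\rho|_H$. The operator in parentheses is therefore zero. ∎

### C.2 Upper bounds

**Lemma 2.** *Suppose that all nodes receive the same additional input $a$ from a finite $S_k$-set. Suppose that, for each $a$, the restriction of $W$ to the stabilizer of $a$ contains every irreducible representation of that stabilizer. Then every 1-WL rule is realized on instances with at most $n$ nodes by a network with messages in $W$, whose states consist of $a$ and a vector in $W$.*

*Proof.* Let $X$ be the finite $S_k$-set of $\ell$-round labels on these instances. Fix an input $a_0$ with stabilizer $H$.

For every nonzero $z\in\mathbb R^X$, some linear $H$-equivariant map $\Lambda:\mathbb R^X\to W$ has $\Lambda z\ne0$. Indeed, project onto an irreducible summand in which $z$ has a nonzero component, and embed that summand in $W$. Hence the maps that annihilate $z$ form a proper subspace of $\mathrm{Hom}_H(\mathbb R^X,W)$.

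There are finitely many differences of multisets of size at most $n$, and a real vector space is not a finite union of proper subspaces. So some $\Lambda$ is injective on these multisets. Define $\phi_\ell(\tau a_0,x)=\tau\cdot\Lambda(e_{\tau^{-1}x})$, and proceed likewise on every orbit of inputs. The map $\phi_\ell$ is well defined and $S_k$-equivariant.

Let node $u$ store and send $\phi_\ell(a,\mathrm{WL}^\ell(u))$. Given $a$, this vector and the sum that $u$ receives determine $\mathrm{WL}^{\ell+1}(u)$. The required update is thus well defined and equivariant on the arguments that occur, and we extend it by zero. The readout is obtained in the same way. ∎

We use the following combinatorial result, whose proof does not involve the lemma refuted above.

**Fact 1** (Pellizzoni & Weber, 2026, Lemma 6). *Consider two nodes in arbitrarily partially colored graphs from a cover-amenable family. If their 1-WL labels agree in all rounds, then a color-preserving isomorphism between their components maps one node to the other.*

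On graphs with at most $n$ nodes, agreement in round $2n$ implies agreement in all rounds. Define the *safe rule* by $p_u(i)=1$ if giving $u$ color $i$ leaves its component extendable, and $p_u(i)=0$ otherwise. By Fact 1, this is a 1-WL rule on any cover-amenable family of bounded size. In an extendable instance each uncolored node has a color of score $1$, so the safe rule solves the instance. This is the rule used by Pellizzoni & Weber.

**Proof of Proposition 1.** Let $\kappa\in S_k$ send each used color to its rank. The coloring $\kappa\cdot c$ is unchanged when the colors of $c$ are renamed, and each node can compute its own color in it. The construction of Lemma 2 for the trivial group computes the labels of $(G,\kappa\cdot c)$ with scalar messages, which are therefore invariant.

Each node applies $\psi$ to its label and permutes the scores by $\kappa^{-1}$. Since $\psi$ is equivariant, the result is $\psi(\mathrm{WL}^L(u))$ for $(G,c)$, whichever $\kappa$ was chosen. This gives (2) and (4), and the safe rule gives (3). ∎

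### C.3 Graphs built from a core and trees

All lower bounds use the following construction. We are given a connected *core* graph $C$ and some trees, called *gadgets*. Each gadget node $v$ has an attachment set $A(v)\subseteq V_C$, which is nonempty for at least one node of each gadget. The nodes of the core and of the gadgets are called *roles*. Each role $v$ has a set $F(v)\subseteq[k]$ of forbidden colors, which is empty unless stated otherwise.

Fix $m\le k$ and a nontrivial irreducible representation $\lambda$ of $S_m$, and let $N=m!\,\chi(\mathrm{id})$. We build a graph $G$ and its instances in four steps.

1. Take $C$ and $N$ copies of each gadget. Join every copy of $v$ to all of $A(v)$.
2. Add pendant leaves to these nodes. Their number depends only on the role $v$ and is at least $|F(v)|$. Choose the numbers so that distinct roles have distinct degrees, all at least $2$.
3. If $F(v)\neq\emptyset$, fix a *reference coloring* of all pendant leaves of $v$ that uses exactly the colors $F(v)$. All other nodes are uncolored.
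4. Give each gadget copy a *twist* $\sigma\in S_m$, and apply $\sigma$ to the reference colors in that copy. Leaves of the core keep their reference colors.

The *profile* of a gadget counts its copies of each twist. By Lemma 1, the flat profile and all the profiles $f_\pi$ can be realized on the same graph $G$.

**Lemma 3.** *The graph $G$ is connected and amenable.*

*Proof.* Connectivity is immediate. Let $G'$ have the same multiset of two-round labels as the uncolored graph $G$, and assign roles in $G'$ by degree. Each role occurs equally often in both graphs. A node of a given role has the same number of pendant leaves, and of neighbors of each role, in both graphs.

Each core role occurs once, so this determines the core and all attachments. Along each edge of a gadget, the nodes of the two roles are joined by a perfect matching. Since the gadget is a tree, these matchings form $N$ disjoint copies of it. Finally, every node of degree one in $G'$ is adjacent to a node with a role, as in $G$. Hence $G'\simeq G$. ∎

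In the next lemma, pendant leaves count as part of the core or gadget that carries them.

**Lemma 4.** *Fix a network and a subgroup $H\le S_m$ on which $\lambda$ shares no constituent with any $W_\ell$. Fix a partial coloring of the core whose colors are all fixed by $H$. There are states $\eta^\ell(u)$ and $\eta^\ell(v,\sigma)$ such that, whenever each gadget has the flat profile or some profile $f_\pi$:*

- *each core node $u$ has state $\eta^\ell(u)$;*
- *gadget node $v$ has state $\eta^\ell(v,\sigma)$ in every copy with twist $\sigma$.*

*Moreover, $\tau\cdot\eta^\ell(u)=\eta^\ell(u)$ and $\tau\cdot\eta^\ell(v,\sigma)=\eta^\ell(v,\tau\sigma)$ for all $\tau\in H$.*

*Proof.* We use induction on $\ell$. The case $\ell=0$ follows from the equivariance of $\mathrm{init}$. For the step, write $\eta=\eta^{\ell-1}$.

The neighbors of $v$ in a copy with twist $\sigma$ have the states $\eta(v',\sigma)$, for $v'$ adjacent to $v$ in the gadget, and $\eta(u)$, for $u\in A(v)$. Substituting these in (1) defines $\eta^\ell(v,\sigma)$. Replacing $\sigma$ by $\tau\sigma$ applies $\tau$ to every argument, and hence to the result.

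A core node $u\in A(v)$ receives from the copies of $v$ the sum $\sum_\sigma f(\sigma)\phi(\sigma)$. Here $f$ is the profile and $\phi(\sigma)=\mathrm{msg}_\ell(\eta(u),\eta(v,\sigma))$. Since $H$ fixes $\eta(u)$, we have $\phi(\tau\sigma)=\tau\cdot\phi(\sigma)$ for $\tau\in H$. By Lemma 1, the sum equals $\chi(\mathrm{id})\sum_\sigma\phi(\sigma)$, which is independent of $f$ and fixed by $H$. Messages from other core nodes have both properties by induction. So does the new state of $u$. ∎

### C.4 Proof of Theorem 1

Lemma 2 with a constant input gives (1)⇒(2), using one copy of $W$. The safe rule gives (2)⇒(3), and (2)⇒(4) is immediate.

Now suppose that $W$ misses $\lambda$, which is then nontrivial. We refute (3) and (4), using Appendix C.3 with $m=k$.

**The core.** Let $M=[k]\times\{0,1\}$ be a set of *modes*, and write $i(\mu)$ for the first entry of $\mu\in M$. The core has node set $[k]^M$, and two tuples are adjacent if they differ in every coordinate. Any two tuples have a common neighbor, so the core is connected.

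**Fact 2** (Greenwell & Lovász, 1974; see also Alon et al., 2004). *For $k\ge3$, the proper $k$-colorings of this graph are exactly the maps $\omega\mapsto x(\omega_\mu)$ with $\mu\in M$ and $x\in S_k$.*

We denote this coloring by $(\mu,x)$.

**The gadgets.** There is one gadget $T_\nu$ for each $\nu\in M$. Its root $z$ has a child $q_{e,j}$ for each two-element set $e\subset[k]$ and each $j\in[k]$, with $F(q_{e,j})=[k]\setminus e$. Each $q_{e,j}$ has one child $s_{e,j}$.

The following pairs $(e,j)$ are called *active* in $T_\nu$:

- in mode $\nu$, the $k$ pairs $(\{1,2\},2)$ and $(\{j,j+1\},j)$ for $1\le j<k$;
- in a mode $\mu\neq\nu$, all pairs with $i(\mu)\notin e$.

Only the nodes $s_{e,j}$ are attached to the core. The set $A(s_{e,j})$ consists of all tuples $\omega$ with $\omega_\mu\neq j$ in the modes $\mu$ where $(e,j)$ is active, and $\omega_\mu=j$ in the other modes.

**Lemma 5.** *Color the core by $(\mu,x)$, and consider a copy of $T_\nu$ with twist $\sigma$.*

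- *(a) If $\mu=\nu$, the coloring extends to this copy if and only if $x\ne\sigma$.*
- *(b) If $\mu\neq\nu$, it extends, and every extension gives $z$ the color $\sigma(i(\mu))$.*

*Proof.* Rename the colors by $\sigma^{-1}$, and put $y=\sigma^{-1}x$. The set $A(s_{e,j})$ is a product of nonempty sets. If $(e,j)$ is active in mode $\mu$, then $s_{e,j}$ sees all colors except $y(j)$ in the core, and must take $y(j)$. Otherwise it sees only one color there, and can be colored whatever its parent receives.

So $q_{e,j}$ can take exactly the colors $e\setminus\{y(j)\}$ if it is active, and $e$ if it is not. Say that it is *pinned* to $a$ if this set is $\{a\}$. The root can take exactly the colors to which no child is pinned. Uncolored pendant leaves can always be colored last.

(a) There is no extension exactly when the $k$ active children are pinned to distinct colors. This happens if $y=\mathrm{id}$. Conversely, suppose that it happens. Both $(\{1,2\},2)$ and $(\{2,3\},2)$ are pinned, so $y(2)=2$, and they are pinned to $1$ and $3$. Then $(\{1,2\},1)$ is pinned to $2$, so $y(1)=1$. For $j=3,\dots,k-1$ in turn, color $j$ is already taken, so $(\{j,j+1\},j)$ is pinned to $j+1$ and $y(j)=j$. Hence $y=\mathrm{id}$.

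(b) Let $i=i(\mu)$. No child is pinned to $i$. Given $a\ne i$, choose $a'\notin\{a,i\}$. The pair $(\{a,a'\},y^{-1}(a'))$ is active and pinned to $a$. ∎

**Property (3) fails.** Fix twists that give every gadget the flat profile. Obtain $c_\mu$ by changing only the twists of $T_\mu$, so that its profile is $f_{\mathrm{id}}$.

Since $f_{\mathrm{id}}(\mathrm{id})=0$, Lemma 5 shows that the core coloring $(\mu,\mathrm{id})$ extends to a solution of $(G,c_\mu)$. No core coloring $(\nu,x)$ with $\nu\ne\mu$ extends, because $T_\nu$ has a copy with twist $x$. All solutions therefore use mode $\mu$. By Lemma 5(b), we obtain:

> (∗) In $(G,c_\mu)$, consider a copy of $T_\nu$ with $\nu\neq\mu$ and twist $\sigma$. Giving any of its nodes $q_{e,j}$ the color $\sigma(i(\mu))$ is fatal.

Fix a $W$-network and orders for breaking ties. The nodes $q_{e,j}$ have saturation $k-2\geq1$, and all other uncolored nodes have saturation $0$. In particular, no assignment is forced. By Lemma 4 with $H=S_k$, changing a twist only permutes the scores in that copy. So each node has the same confidence in all $2k$ instances.

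The decoder therefore selects the same node $q_{e,j}$ in all of them, say in a copy of $T_\nu$. In every $c_\mu$ with $\mu\neq\nu$, this copy has the same twist $\sigma$. The node then has the same scores and receives the same color, say $\sigma(i)$. Choose $\mu\in\{(i,0),(i,1)\}$ different from $\nu$. By (∗), the move is fatal in $(G,c_\mu)$. Together with Lemma 3, this refutes (3) and proves the last claim of the theorem.

**Property (4) fails.** Take $R$ disjoint copies of $(G,\tau\cdot c_\mu)$ for every $\tau\in S_k$ and $\mu\in M$. The profile of $T_\mu$ in such a copy is $f_\tau$, and the other profiles are flat. Add a clique $b_1,\dots,b_k$. Join each precolored leaf of color $i$ to all $b_j$ with $j\ne i$, and then erase all colors.

The resulting graph $G^*$ is connected. For large $R$, its nodes of maximum degree are exactly the $b_j$. Let $P$ consist of the $b_j$ and the formerly precolored leaves. We say that $b_i$ and the leaves that had color $i$ have *class* $i$.

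*The decoder colors $P$ first.* Consider a run that starts at some $b_j$, for as long as it creates no monochromatic edge. Every clique containing $b_j$ lies in $P$ and contains at most one former leaf, so it lies in a $k$-clique of $P$. If the first $p<k$ nodes form such a clique, the maximum saturation is $p$, and the next node is adjacent to all of them. Hence the first $k$ nodes form a clique, with one node of each class. Let $\theta(i)$ be the color given to class $i$.

From then on, while $P$ is unfinished, one of its uncolored nodes has saturation $k-1$. This is the last $b_i$ if it is still uncolored, and otherwise any uncolored former leaf. Nodes outside $P$ are adjacent to at most $k-2$ classes. By induction, the decoder completes $P$ next and gives all of class $i$ the color $\theta(i)$. By equivariance, we may assume $\theta=\mathrm{id}$. Each copy of $G$ now carries its original precoloring.

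*A 1-WL rule solves $G^*$.* Labels identify the $b_j$ by their degree, and hence identify $P$. At nodes of $P$, give score $1$ to the colors absent from the neighborhood and $0$ to the others. At any other node, delete the occurrences of the $b_j$ from a sufficiently deep label. This yields the label of the node in its own copy of $G$, to which we apply the safe rule. This rule colors $P$ properly and then completes every copy.

*No $W$-network solves $G^*$.* If the network creates a conflict while coloring $P$, we are done. Otherwise, consider the moment when exactly $P$ is colored. Every $\tau\in S_k$ is induced by an automorphism of $G^*$ that sends $b_j$ to $b_{\tau(j)}$ and permutes the copies of $G$. Thus $h^\ell_{b_{\tau(j)}}=\tau\cdot h^\ell_{b_j}$ in every layer.

We repeat the induction of Lemma 4 with $H=S_k$, in all copies of $G$ at once. The only change concerns a leaf $v$ of reference color $i$ and twist $\sigma$, which also receives
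$$\sum_{j\neq i}\mathrm{msg}_\ell\big(\eta^{\ell-1}(v,\sigma),\ \sigma\cdot h^{\ell-1}_{b_j}\big).$$
This term depends only on $(v,\sigma)$, and it is transformed by $\tau$ when $\sigma$ becomes $\tau\sigma$. So the conclusion of Lemma 4 holds in all copies of $G$, with the same states $\eta^\ell$.

The nodes $q_{e,j}$ again have maximum saturation, and their confidence depends only on their role. Let $v$, in $T_\nu$, be such a role of highest confidence. Let $i$ be a top-scoring color of $\mathrm{out}(\eta^L(v,\mathrm{id}))$, and choose $\mu\neq\nu$ with $i(\mu)=i$. In a copy of $(G,c_\mu)$, the decoder may select a node of role $v$ and twist $\mathrm{id}$ and give it color $i$. This is fatal by (∗). ∎

**Proof of Corollary 1.** The smallest $W$ satisfying (1) contains each irreducible representation once, so it has dimension $I_k$. The space $(\mathbb R^k)^{\otimes r}$ is the permutation representation on $[k]^r$. If $r\ge k-1$, some tuple has trivial stabilizer, so this space contains the regular representation. If $r\le k-2$, every tuple is fixed by a transposition, so it misses the sign representation. SCONE has $r=1$. ∎

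### C.5 Proof of Theorem 2

Suppose that the core contains a clique $b_1,\dots,b_k$. For $3\le m\le k$, the gadget $U_m$ has a root $w$ and children $y_1,\dots,y_{m-1}$, with
$$F(y_j)=\{j\},\qquad A(y_j)=\{b_i:i\neq j,j+1\},\qquad A(w)=\{b_1\}\cup\{b_i:i>m\}.$$
The root has degree $k$. We give it no pendant leaves, and pad all other roles to larger degrees.

**Lemma 6.** *Let each $b_j$ have color $x(j)$, where $x\in S_k$. This coloring fails to extend to a copy of $U_m$ with twist $\sigma$ if and only if $\sigma(j)=x(j)$ for all $j<m$.*

*Proof.* The node $y_j$ can take the colors $\{x(j),x(j+1)\}\setminus\{\sigma(j)\}$, and the core leaves $w$ the colors $x(2),\dots,x(m)$. Extension fails exactly when the $m-1$ children are pinned to these $m-1$ colors, one each. In that case $y_1$ is pinned to $x(2)$, then $y_2$ to $x(3)$, and so on. Finally, $y_j$ is pinned to $x(j+1)$ exactly when $\sigma(j)=x(j)$. ∎

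Let $\lambda$ be faithful and missing from $W$. Take $m=k$, the clique as core, and the single gadget $U_k$. The graph is connected and amenable by Lemma 3. Consider all instances on it with a profile $f_\pi$, for $\pi\in S_k$. Since $f_\pi$ vanishes only at $\pi$, each such instance is extendable by Lemma 6, and all its solutions give $b_j$ the color $\pi(j)$.

By Lemma 4 with $H=S_k$, each node has the same priority in all these instances. The decoder thus always selects the same node $u$. Every uncolored node is a clique node or is adjacent to one, so there are two cases.

If $u$ is $b_j$ or one of its pendant leaves, it always receives the same color $i$. For $u=b_j$, choose $\pi$ with $\pi(j)\ne i$. For a leaf, choose $\pi$ with $\pi(j)=i$. The move is fatal.

Otherwise, $u$ lies in a gadget copy and is adjacent to some $b_j$. It receives the same color $i$ in all instances where its copy has twist $\mathrm{id}$. As $k\ge3$, there is $\pi\neq\mathrm{id}$ with $\pi(j)=i$. Then $f_\pi(\mathrm{id})>0$, so some instance with profile $f_\pi$ gives this copy the twist $\mathrm{id}$. The move is fatal there. ∎

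### C.6 Proof of Theorem 3

Let $m=k-2\ge5$, and let $\lambda$ be a faithful irreducible representation of $S_m$, chosen below.

The core consists of a clique $b_1,\dots,b_k$, nodes $g_1,\dots,g_m$, and disjoint $(k-1)$-cliques $Q_1,\dots,Q_m$. Each $Q_j$ is completely joined to $g_j$ and to $b_j$, which forces these two nodes to share a color. Set $F(g_j)=\{k-1,k\}$, and use the single gadget $U_m$. The graph is connected and amenable by Lemma 3.

For each $\pi\in S_m$, fix an instance $c_\pi$ with profile $f_\pi$. In any solution, $b_1,\dots,b_m$ take the colors $[m]$. By Lemma 6, $c_\pi$ is extendable, and all its solutions give $g_j$ the color $\pi(j)$.

**Lemma 7.** *Let $1\le p\le m$. Suppose that, after restriction to $S_p$, the representation $\lambda$ shares no constituent with any $W_\ell$. Then beam search of width $B$ succeeds on a uniformly random $c_\pi$ with probability at most $B\,(p-1)!/m!$.*

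*Proof.* As long as all moves are at nodes $g_j$, each uncolored $g_j$ has saturation $2$ and every other uncolored node has saturation at most $1$. Hence no assignment is forced, and the first $m$ moves are all at nodes $g_j$.

After at most $m-p$ moves, some set $J\subseteq[m]$ of $p$ colors is absent from the core and its leaves. The group $H$ of permutations of $J$ is conjugate to $S_p$ in $S_m$. By Lemma 4, the scores at the nodes $g_j$ do not depend on $\pi$.

Fix the random bits of the search. By induction, its first $m-p+1$ steps make the same moves for every $\pi$. The beam then holds at most $B$ assignments, each to $m-p+1$ of the nodes $g_j$. Each assignment agrees with at most $(p-1)!$ permutations $\pi$, and the search fails unless one of them agrees. ∎

**Part 1, lower bound.** Let $\beta=\lceil\sqrt m\,\rceil$, and choose $\lambda$ with diagram inside a $\beta\times\beta$ square. Since $\beta<m$, it is neither trivial nor sign, so it is faithful.

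Every subdiagram of $\lambda$ has hook lengths below $2\beta$. By the branching rule and the hook length formula, every constituent of $\lambda|_{S_p}$ has dimension at least
$$d_p=\frac{p!}{(2\beta)^p}.$$
The constituents of $W_\ell|_{S_p}$ have dimension at most $D$, so Lemma 7 applies whenever $D<d_p$. Moreover, $(4\beta^2)^p/p!\le e^{4\beta^2}$ gives
$$p!\le e^{4\beta^2}d_p^2\qquad\text{for all }p\ge0.$$

Suppose that $D<d_p$ for some $p\le m$, and take the least such $p$. Then $p\ge1$, since $d_0=1$, and $D\ge d_{p-1}$. By Lemma 7, the success probability is at most
$$\frac{B\,(p-1)!}{m!}\le e^{4\beta^2}\frac{BD^2}{m!}=2^{O(k)}\frac{BD^2}{k!}.$$
If there is no such $p$, then $D\ge d_m$, and this bound is at least $1$.

**Part 1, converse.** For each irreducible representation $\alpha$ of $S_{k-t}$, induce $\alpha\otimes\mathbf 1$ from $S_{k-t}\times S_t$ to $S_k$. The result has dimension $\binom kt\dim\alpha\le2^k\sqrt{(k-t)!}$, and its restriction to $S_{k-t}$ contains $\alpha$. Let $W$ be the direct sum of these representations and $\mathbb R^k$. Then $D^2\le4^k(k-t)!$.

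The network identifies $g_1,\dots,g_t$ by their degrees. It floods their colors through the graph as one-hot vectors, using $t$ copies of $\mathbb R^k$. If these nodes carry $t$ distinct colors, all nodes now share a tuple whose stabilizer is conjugate to $S_{k-t}$. By Lemma 2, the network can then compute the safe rule. In all other cases it outputs zero.

The search first generates all $m!/(m-t)!\le k!/(k-t)!$ injective assignments of colors from $[m]$ to $g_1,\dots,g_t$. Exactly one of them is extendable, and only that one has a nonzero score at an uncolored node. The search keeps it and follows the safe rule to a solution.

**Part 2.** Take the faithful representation $\lambda=(2,1^{m-2})$. The bound is trivial if $r+2\ge m$, so assume that $p=r+3\le m$. Every constituent of $\lambda|_{S_p}$ has a first row of length at most $2$.

Every tuple in $[k]^r$ omits at least three colors of $[p]$, so it is fixed by a conjugate of $S_3$ in $S_p$. Any irreducible $S_p$-summand of $(\mathbb R^k)^{\otimes r}$ receives a nonzero projection from some tuple, and hence contains a nonzero vector fixed by $S_3$. By the branching rule, its first row has length at least $3$.

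The two restrictions therefore share no constituent, and Lemma 7 gives the bound $B\,(r+2)!/(k-2)!$. ∎
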